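# Hashed Configuration Models: Balanced MIR Inequalities Have a Compact Formulation for One Integer Variable but Not for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Configuration models strengthen a linear program by enumerating the values of a few integer counts. We ask when this enumeration can be avoided if the aim is to imply all mixed integer rounding (MIR) inequalities with fractional part in $[1/D,1-1/D]$, for fixed $D$. For a polytope with $m$ inequalities and one count with $N$ values, an extended formulation of size $m(\log N)^{O(1)}$ suffices. This gives a compact description of the mixed integer hull whenever the count has bounded denominators at the vertices. For two counts, there are polytopes of size $(\log N)^{O(1)}$ that require size $N^{\Omega(1)}$, already for fractional part $1/2$. For $k\ge2$ counts the lower bound is $N^{\Omega(k)}$, and it occurs in line planning.

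**Keywords and phrases** extended formulations, mixed integer rounding, configuration models, line planning

## 1 Introduction

Integer programs for line planning gain much of their strength from the integrality of a few aggregated quantities. Borndörfer, Hoppmann, and Karbstein [3] count the lines that pass an edge at each frequency. They introduce a variable for every minimal feasible vector of counts, a *configuration*, and prove that their model implies the MIR inequalities of every demand row. Hoppmann [12] extends the idea to sets of edges. The price is size: on several instances of [3], even the root LP is out of reach. Can the inequalities be had without the enumeration?

We study this question for an arbitrary LP with $m$ inequalities and $k$ counts, each with $N$ values, and for MIR inequalities derived from any combination of rows. The disjunctive formulation of Balas [2] has size $(m+1)N^k$; Conforti, Di Summa, and Faenza [5] study its optimality with respect to the number of variables. For fixed $k$, the algorithm of Lenstra [14] optimizes in polynomial time, so one may hope for a size polynomial in $\log N$. Hildebrand, Oertel, and Weismantel [11] give a polytope with one integer variable whose mixed integer hull has exponentially many facets, and they leave open whether that hull has a compact extension. Cevallos, Weltge, and Zenklusen [4] obtain size $m(1+k/\delta)^{O(k)}$ at the expense of an error $\delta$ relative to the range of the objective. The exponential lower bounds of Rothvoß [20] for matching and of Pelleriti and Pokutta [19] for stable sets involve a growing number of integer variables.

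We call an MIR inequality *$D$-balanced* if its fractional part lies in $[1/D,1-1/D]$. The inequalities singled out in [3, Proposition 13] are of this kind, with $D$ the largest frequency. For fixed $D\ge2$, we locate the boundary between compact and exponential size.

- For one count, size $m(\log N)^{O(1)}$ suffices to imply all $D$-balanced MIR inequalities exactly (Theorem 3). This yields compact mixed integer hulls under bounded vertex denominators, and it settles the example of [11].
- For $k\ge2$ counts, size $N^{\Omega(k)}$ can be necessary, even for $D=2$ and an LP of size $(k\log N)^{O(1)}$ (Theorem 8). Enumeration is therefore optimal in the worst case, up to a constant in the exponent. The bound persists if only a fixed fraction of the gap has to be closed.

The upper bound combines the protocol view of extended formulations [6] with fingerprints from low degree polynomials [1]. The lower bound uses the lifting method of Kothari, Meka, and Raghavendra [13], the partition argument of Göös, Pitassi, and Watson [8], and a variant of Grigoriev's knapsack functional [9]. Its arithmetic part is related to the discrepancy bound of Hatami, Hosseini, and Lovett [10] for integer inner products.

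## 2 Problem Description

### 2.1 Counts and Configurations

A line planning instance consists of a graph, a set $\mathcal L$ of paths called lines, a set $\mathcal F$ of frequencies, and positive integer edge demands $F(e)$. Write $\mathcal L(e)$ for the lines on edge $e$. The feasible set of the standard model is

$$\text{(SLP)}\qquad \sum_{l\in\mathcal L(e)}\sum_{f\in\mathcal F}f\,x_{l,f}\ge F(e)\ \ \forall e,\qquad \sum_{f\in\mathcal F}x_{l,f}\le1\ \ \forall l,\qquad x_{l,f}\in\{0,1\}.$$

Configurations record the counts $\sum_{l\in\mathcal L(e)}x_{l,f}$.

More generally, let $P$ be a nonempty polytope given by $m$ inequalities and any number of equations. We fix linear functions $q=(q_1,\dots,q_k)$, the *counts*, with $0\le q_i\le N-1$ on $P$. The *mixed integer hull* is $P_I=\operatorname{conv}\{x\in P:q(x)\in\mathbb Z^k\}$.

▶ **Definition 1** (cf. Wolsey [21])**.** Let $\pi\in\mathbb Z^k$, $a\in\mathbb Z$, and $0<r<1$. Let $y$ be an affine function such that $y\ge0$ and $\pi q+y\ge a+r$ on $P$. Then $r\pi q+y\ge r(a+1)$ is an *MIR inequality* with *fractional part* $r$. It is *$D$-balanced* if $1/D\le r\le1-1/D$, and *half-integral* if $r=1/2$.

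In terms of the slack $c=y+r(\pi q-a-1)$, the two hypotheses on $y$ read

$$c\ge r(\pi q-a-1)\quad\text{and}\quad c\ge(1-r)(a-\pi q)\qquad\text{on }P.\tag{1}$$

In particular, $c\ge0$ on $P_I$.

### 2.2 Extended Formulations

The *extension complexity* $\operatorname{xc}(R)$ of a polyhedron $R$ is the least number of inequalities in a linear system that projects onto $R$. The *nonnegative rank* $\operatorname{rk}_+S$ of a matrix $S$ is the least number of nonnegative rank one matrices with sum $S$.

▶ **Lemma 2** (Yannakakis [22])**.** *Let $\mathcal C$ be a family of affine functions that are nonnegative on a set $\mathcal X$, and let $S=(c(x))_{c\in\mathcal C,\,x\in\mathcal X}$. Every polyhedron $R\supseteq\mathcal X$ on which all $c\in\mathcal C$ are nonnegative satisfies $\operatorname{xc}(R)\ge\operatorname{rk}_+S-1$. If $\operatorname{rk}_+S$ is finite, some such polyhedron satisfies $\operatorname{xc}(R)\le\operatorname{rk}_+S$.*

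The index sets may be infinite. For the second claim, take a factorization $c(x)=\lambda_c^T\psi(x)$ and project the set of all $(x,u)\in\operatorname{aff}\{(x',\psi(x')):x'\in\mathcal X\}$ with $u\ge0$.

Logarithms have base 2, and $[\,\cdot\,]$ around a statement denotes its indicator.

## 3 One Count

In this section $k=1$, $D\ge2$, and $n=\lceil\log N\rceil+16$.

▶ **Theorem 3.** *There is a polyhedron $R$ with $P_I\subseteq R\subseteq P$ that satisfies all $D$-balanced MIR inequalities and has*

$$\operatorname{xc}(R)\le(m+1)\,n^{O(1+\log D/\log\log n)}.$$

*The constant in the exponent is absolute. For fixed $D$, the bound is $m(\log N)^{O(1)}$.*

Put $\Lambda=(1+\log D/\log\log n)\log n$, and call a matrix *cheap* if its nonnegative rank is $2^{O(\Lambda)}$. Sums of $2^{O(\Lambda)}$ cheap matrices are cheap, and so are entrywise products of two cheap matrices.

We use an observation of Faenza, Fiorini, Grappe, and Tiwary [6]. Let Alice hold a row and Bob a column. They exchange $O(\Lambda)$ bits using private coins, and Alice outputs a nonnegative number that depends on her row and the transcript. The probability of a fixed transcript is a nonnegative matrix of rank at most one. Hence the matrix of expected outputs is cheap.

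### 3.1 Hashing

We need the following result of Feige, Raghavan, Peleg, and Upfal [7], see also Nisan [17]. Two players with $\ell$-bit strings can find the highest position in which the strings differ, or report that they are equal, with error probability at most $\eta$ and $O(\log(\ell/\eta))$ bits of communication. Private coins suffice by Newman's theorem [16].

A small error probability is not enough for our purpose. The bound on the error must itself have a small nonnegative factorization. We therefore apply this protocol only to very short strings. Put $\varepsilon=1/(5D+1)$.

▶ **Lemma 4.** *Let Alice and Bob hold strings $X,Y$ of at most $n^2$ bits. There is a protocol with $O(\Lambda)$ bits that returns a position $I$ with $X_I\ne Y_I$, or $I=-\infty$, such that for every position $i$ the following matrix is cheap:*

$$[X_i\ne Y_i]\,\big(\varepsilon-\Pr[I<i]\big).$$

**Proof.** Let $B=\lceil\log n/\log\log n\rceil$, and let $t$ be minimal with $B^t\ge n^2$. Pad the strings with zeros, and identify the positions, in order, with the leaves of a complete $B$-ary tree of height $t$. Put $\eta=\varepsilon/(t+1)^2$, and choose a field $\mathbb F$ with $B/\eta\le|\mathbb F|<2B/\eta$ and $|\mathbb F|$ a power of two. Then $(B+t)\log|\mathbb F|=O(\Lambda)$.

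Alice sends a uniformly random $\omega\in\mathbb F^t$. The hash of a leaf is its bit. A node $v$ of height $\tau$ with children $v_0,\dots,v_{B-1}$ has hash

$$H_v=\sum_{b}\omega_\tau^{\,b}H_{v_b}.$$

The players start at the root. At each node they apply the quoted protocol, with error $\eta$, to their lists of the $B$ child hashes. They move to the child that it reports, or stop if it reports equality. If they reach a leaf with different bits, they return it. Otherwise they return $-\infty$. Each step costs $O(\log|\mathbb F|)$ bits, so the total is $O(\Lambda)$.

Fix $i$, and let $u_\tau$ be its ancestor of height $\tau$. Let $K_\tau$ be the probability that the two hashes of $u_\tau$ agree. Let $G_\tau$ be the probability that the search visits a node $v\ge u_\tau$ of height $\tau$ with different hashes. Then $K_0=[X_i=Y_i]$, $G_t=1-K_t$, and $G_0=\Pr[I\ge i]$. We claim that, for $1\le\tau\le t$, the matrices

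$$K_{\tau-1}+\eta-K_\tau\qquad\text{and}\qquad G_{\tau-1}-G_\tau+K_{\tau-1}+\eta\tag{2}$$

are cheap.

For the first matrix, the players exchange $\omega_1,\dots,\omega_{\tau-1}$ and the hashes of the children of $u_\tau$. If the hashes of $u_{\tau-1}$ differ, agreement at $u_\tau$ means that $\omega_\tau$ is a root of a nonzero polynomial of degree less than $B$. This has probability at most $\eta$. The conditional value of the first expression is therefore nonnegative and known to Alice, and she outputs it.

For the second matrix, the players run the search down to height $\tau$. They then exchange the hashes of $u_{\tau-1}$ and of the children of the current node $v$, if there is one. Suppose that $v\ge u_\tau$, that the hashes of $v$ differ, and that those of $u_{\tau-1}$ differ. Then $v$ has a child $\ge u_{\tau-1}$ with different hashes, and the search moves to such a child with probability at least $1-\eta$. In all other cases the conditional value of the second expression is trivially nonnegative. Again Alice can output it.

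Summing the first matrices in (2) shows that $K_0+\tau\eta-K_\tau$ is cheap. Summing the second ones then shows that $(t+1)K_0+\varepsilon-\Pr[I<i]$ is cheap. Multiply by $1-K_0$. ◀

### 3.2 The Hashed Configuration Model

The next lemma decides, without revealing the count, which of the two bounds in (1) to use.

▶ **Lemma 5.** *Let Alice hold $a\in\{0,\dots,N-2\}$ and $r\in[1/D,1-1/D]$, and let Bob hold $q\in\{0,\dots,N-1\}$. There is a protocol with $O(\Lambda)$ bits that selects one of the numbers $r(q-a-1)$ and $(1-r)(a-q)$ in such a way that the expected selected number is a cheap matrix.*

**Proof.** The players exchange the parities of $a$ and $q$. If these agree, put $a'=a$ and $s=q-a'$. Otherwise put $a'=a+1$ and $s=a'-q$. In both cases $s$ is even, and the two numbers are

$$\gamma_+(s-1)\quad\text{and}\quad-\gamma_-s,\qquad\text{where }\{\gamma_+,\gamma_-\}=\{r,1-r\}.$$

*Digits.* Let $\beta$ be the least power of two that is at least $8n$. Alice sends $u\in\{0,\dots,\beta-2\}$ such that all $n$ base-$\beta$ digits of $a'+u\sum_{j<n}\beta^j$ lie in $[2,\beta-3]$. Such a $u$ exists because each digit excludes at most five values. Bob adds the same number to $q$. Both sums are less than $\beta^n$. Taking differences of digits gives $s=\sum_{j<n}d_j\beta^j$ with $|d_j|\le\beta-3$.

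Let $c_j$ be an integer nearest to $d_j/\beta$, with ties rounded towards zero. Put $e_j=d_j-\beta c_j+c_{j-1}$ for $0\le j\le n$, where undefined terms are zero. Then

$$s=\sum_je_j\beta^j,\qquad|e_j|\le\beta/2+1,\qquad e_0\text{ is even}.$$

If $e_j\ne0$, then $d_j\ne0$ or $d_{j-1}\ne0$. Conversely, if $d_j\ne0$, then $e_j\ne0$ or $e_{j-1}\ne0$. Indeed, $c_j\ne0$ implies $|e_j|\ge2$, while $c_j=e_j=0$ and $d_j\neq0$ imply $c_{j-1}\ne0$.

*Selection.* The players apply Lemma 4 to the binary expansions of their sums. If it returns a bit of digit $i$, they exchange the digits $i-2,\dots,i+1$. They let $f$ be the largest index in $\{i-1,i,i+1\}$ with $e_f\ne0$, and $\sigma$ the sign of $e_f$. If it returns $-\infty$, they put $f=-\infty$ and $\sigma=-1$. They select

$$\ell=\gamma_\sigma\big(\sigma s-[\sigma>0]\big).$$

Put $w_j=|e_j|\beta^j$. We claim that $w_j(\varepsilon-\Pr[f<j])$ is cheap. Condition on the first messages and on the digits $j$ and $j-1$, which takes $O(\log n)$ bits. If $e_j\ne0$, these digits contain a differing bit $i_0$, and $I\ge i_0$ implies $f\ge j$. Hence

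$$\varepsilon-\Pr[f<j]=\big(\varepsilon-\Pr[I<i_0]\big)+\Pr[I<i_0,\ f\ge j],$$

and Lemma 4 proves the claim.

*The expected value.* For a fixed transcript, write $\gamma=\gamma_\sigma\in[1/D,1]$. The difference

$$\ell-\frac1{5D}\sum_{j\le f}w_j+\sum_{j>f}w_j\tag{3}$$

is the sum of the following terms:

- for each $j>f$, the term $\gamma\sigma e_j\beta^j+w_j$;
- for each $j<f$, the term $\gamma\sigma e_j\beta^j-\frac{w_j}{5D}+\frac65\gamma(\beta/2+1)\beta^j$;
- if $f\ge0$, the term $\gamma w_f-\frac{w_f}{5D}-\gamma[\sigma>0]-\frac65\gamma(\beta/2+1)\sum_{j<f}\beta^j$.

The first two kinds are clearly nonnegative. For $f=0$, the last term is at least $\gamma(\frac45w_0-1)\ge0$, since $w_0\ge2$. For $f\ge1$, it is at least $\gamma(\frac45w_f-1-\frac{18}{25}\beta^f)\ge0$, since $w_f\ge\beta^f\ge16$.

Alice can evaluate any one of these terms after two more digits are exchanged. The expectation of (3) is therefore cheap. Finally, $\mathbb E\,\ell$ equals this expectation plus

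$$\Big(1+\frac1{5D}\Big)\sum_jw_j\big(\varepsilon-\Pr[f<j]\big),$$

which is cheap by the claim. ◀

**Proof of Theorem 3.** Let $c$ satisfy (1). If $\pi=0$, then $c\ge0$ on $P$. If $\pi<0$, replace $(\pi,a,r)$ by $(-\pi,-a-1,1-r)$. If $\pi>1$, replace $(c,\pi,a)$ by $(c/\pi,1,\lfloor a/\pi\rfloor)$. Both steps preserve (1), so we may assume $\pi=1$. We may also assume $0\le a\le N-2$, since otherwise $c\ge0$ on $P$.

Let $\ell_1,\ell_2$ be the two right-hand sides in (1), and let $\lambda_1,\lambda_2$ be the probabilities with which Lemma 5 selects them. At every point of $P$ with integer count,

$$c=\lambda_1(c-\ell_1)+\lambda_2(c-\ell_2)+(\lambda_1\ell_1+\lambda_2\ell_2).$$

By Farkas' lemma, each $c-\ell_i$ is a nonnegative combination of the $m$ slacks of $P$ and the constant 1. The matrices $\lambda_1$, $\lambda_2$, and $\lambda_1\ell_1+\lambda_2\ell_2$ are cheap. Thus the slack matrix has nonnegative rank $(m+1)2^{O(\Lambda)}$. Apply Lemma 2 and intersect with $P$. ◀

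▶ **Corollary 6.** *If $Dq$ is an integer at every vertex of $P$, then*

$$\operatorname{xc}(P_I)\le(m+1)\,n^{O(1+\log D/\log\log n)}.$$

**Proof.** Let $c\ge0$ be valid for $P_I$, and suppose that $\gamma=-\min_Pc$ is positive. The set $\{x\in P:c(x)<0\}$ is convex and has no point with integer count. Hence $q$ maps it into an interval $(a,a+1)$ with $a\in\mathbb Z$. At a vertex of $P$ in this set, $a+1/D\le q\le a+1-1/D$.

Let $\gamma_-$ be the maximum of $-c/(q-a)$ over these vertices, attained at $v$. Then $\gamma\le\gamma_-\le D\gamma$. The function $c-\gamma_-(a-q)$ is nonnegative at all vertices with $q\ge a$, and it vanishes at $v$. It is also nonnegative at a vertex with $q<a$, because the segment from that vertex to $v$ crosses $q=a$, where $c\ge0$. Thus $c\ge\gamma_-(a-q)$ on $P$.

Symmetrically, $c\ge\gamma_+(q-a-1)$ on $P$ for some $\gamma_+\in[\gamma,D\gamma]$. So $c/(\gamma_++\gamma_-)\ge0$ is a $(D+1)$-balanced MIR inequality. Theorem 3, applied with $D+1$, therefore gives $R=P_I$. ◀

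▶ **Example 7.** Consider the rotated cube of [11, Example 3 and Remark 4]:

$$|2x_1-x_2-\dots-x_{d+1}|\le3,\qquad|x_i|\le2^i+1\ \ (i\ge2),\qquad x_1\in\mathbb Z.$$

Its vertices are half-integral, and $x_1$ takes $O(2^d)$ integer values. After an integer translation, Corollary 6 gives an exact formulation of size $d^{O(1)}$.

## 4 Two or More Counts

▶ **Theorem 8.** *There is a constant $c_0>0$ such that the following holds for all $k,N\ge2$ with $N^k$ sufficiently large. There are a polytope $P$ with $k$ counts and encoding length $(k\log N)^{O(1)}$, and a family of linear functions $L$ that are nonnegative on $P$, such that:*

1. *each inequality $L\ge1$ is a positive multiple of a half-integral MIR inequality;*
2. *for $0<\rho\le1$, every polyhedron $R\supseteq P_I$ that satisfies all inequalities $L\ge\rho$ has $\operatorname{xc}(R)\ge\rho N^{c_0k}-2$.*

For $k=2$, the mixed integer hull thus has extension complexity exponential in a power of the encoding length. This does not conflict with [4], because the ranges of the functions $L$ are exponentially large.

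Let $Q\ge2$ be a power of two, $H=Q^8$, and $N_0=4H^2$. Alice holds integers $(w,a)$ and Bob holds integers $z=(z_1,z_2)$, with $0\le w,z_1<H$ and $0\le a,z_2<N_0$. Our inequalities will express that

$$s=2(z_2-wz_1-a)+1$$

is odd, so that $|s|\ge1$.

For a real function $\sigma(w,a,z)$, let $\|\sigma\|$ be the minimum of $\sum|\lambda_i|$ over all representations $\sigma=\sum\lambda_if_i(w,a)g_i(z)$ with $|f_i|,|g_i|\le1$. This norm is submultiplicative, it dominates the maximum norm, and $\|1\|=1$.

### 4.1 Hiding the Sign

The following lemma is the only place where the second count matters.

▶ **Lemma 9.** *There is a probability distribution $\mu$ of $(w,a,z)$ such that $|\mathbb E_\mu[s\sigma]|\le\delta\|\sigma\|$ for all $\sigma$, where $\delta=200/\sqrt Q$.*

**Proof.** Put $M=Q^5$ and $\mathrm e(\theta)=\exp(2\pi\mathrm i\theta)$. Let $\mathcal G$ be the set of fractions in $[0,1)$ with denominator at most $Q$. It has at most $Q^2$ elements, and they are at least $Q^{-2}$ apart modulo 1. Define the real function

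$$\lambda(t)=\begin{cases}[t=0]+\frac1M\big(Q^2-\sum_{\varphi\in\mathcal G}\mathrm e(\varphi t)\big)&0\le t<M,\\-Q^2/M&-M\le t<0,\\0&\text{otherwise.}\end{cases}$$

Then $\lambda(t)/(2t+1)\ge0$ for all integers $t$, and these numbers have sum $Z\ge1$.

Draw $t$ with probability $\lambda(t)/((2t+1)Z)$. Independently draw $w,z_1\in[0,H)$ and $a\in[M,M+H^2)$ uniformly, and put $z_2=wz_1+a+t$. This defines $\mu$, and $s=2t+1$.

Fix $\theta\in[0,1]$. By Dirichlet's theorem there is a reduced fraction $j/v$ with $v\le H$ and $|\theta-j/v|\le1/(vH)$. We prove two estimates.

*The Fourier transform.* With $E(\theta)=\frac1M\sum_{0\le t<M}\mathrm e(\theta t)$ we have

$$\hat\lambda(\theta)=\sum_t\lambda(t)\mathrm e(-\theta t)=\Big(1-\sum_{\varphi\in\mathcal G}E(\varphi-\theta)\Big)+Q^2E(-\theta)\big(1-\mathrm e(\theta M)\big),$$

and $|E(\theta)|\le\min\{1,\,1/(2M\operatorname{dist}(\theta,\mathbb Z))\}$. We first evaluate this at $j/v$.

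All but at most one $\varphi$ have distance at least $1/(2Q^2)$ from $j/v$, and together they contribute at most $Q^4/M=1/Q$. If $v\le Q$, the exceptional term cancels the 1. If $v>Q$, these two terms contribute at most 2. The first bracket is therefore at most $3\sqrt{v/Q}$ in absolute value.

The last summand vanishes if $v=1$. Otherwise its absolute value is at most $Q^2\min\{v/M,2\}\le2\sqrt{v/Q}$. Since $\sum|\lambda(t)|\le4Q^2$, moving from $j/v$ to $\theta$ changes $\hat\lambda$ by at most $8\pi Q^2M/H=8\pi/Q$. Altogether,

$$|\hat\lambda(\theta)|\le31\sqrt{v/Q}.\tag{4}$$

*The bilinear form.* The large sieve [15] states that, for points $\theta_i$ that are at least $\Delta$ apart modulo 1,

$$\sum_i\Big|\sum_{0\le u<H}b_u\mathrm e(u\theta_i)\Big|^2\le(H+\Delta^{-1})\sum_u|b_u|^2.$$

Any $\lfloor v/2\rfloor+1$ consecutive multiples of $\theta$ are at least $1/(2v)$ apart modulo 1. At most $3H/v$ such blocks cover all values of $w$. Hence the matrix $(\mathrm e(-\theta wz_1))_{w,z_1}$ has spectral norm at most

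$$\sqrt{(3H/v)(H+2v)}\le3H/\sqrt v.\tag{5}$$

Now let $|f|,|g|\le1$. Put $F_w(\theta)=\sum_af(w,a)\mathrm e(-\theta a)$, with $a\in[M,M+H^2)$, and $G_{z_1}(\theta)=\sum_{z_2}g(z)\mathrm e(\theta z_2)$. Then

$$\mathbb E_\mu[sfg]=\frac1{ZH^4}\int_0^1\hat\lambda(\theta)\sum_{w,z_1}F_w(\theta)\,\mathrm e(-\theta wz_1)\,G_{z_1}(\theta)\,d\theta.$$

By (4), (5), Cauchy–Schwarz, and Parseval, the absolute value is at most

$$H^{-4}\cdot\frac{93H}{\sqrt Q}\cdot\sqrt{H^3}\cdot\sqrt{4H^3}\le\delta.$$

The claim follows by linearity. ◀

### 4.2 The Polytope

We check the equation $s=0$ digit by digit, and represent the carries by matchings. In this section $n=\log N_0+1$ and $h=12n$. Expanding in binary gives

$$s=\sum_{j<n}2^j(b_j^+-b_j^-).$$

Here each $b_j^\pm$ is a sum of products $\alpha\zeta$, where $\alpha$ is a bit of Alice or the constant 1, and $\zeta$ is a bit of Bob or the constant 1. There are at most $n$ products for each $j$.

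We create a set $V$ of *ports*. Each port has a *level* $j\in\{0,\dots,n-1\}$ and is *left* or *right*. Its weight is $2^j$ if it is left and $-2^j$ if it is right. Two ports are *opposite* if they have the same level and different sides.

- Each product in $b_j^+$ gives a left *source* on level $j$, and each product in $b_j^-$ gives a right one. We write $\alpha_p\zeta_p$ for the product of source $p$.
- There are further sources with product $1\cdot1$: $2h$ left ones on level 0, $h$ left ones on every other level, and $2h$ right ones on level $n-1$.
- For $1\le j<n$, there is a *pool* $j$ of $2h$ *switches*. Each switch has one left port on level $j$ and two right ports on level $j-1$.

The weights of a switch add up to zero, and so do the weights of all the further sources. Hence the weighted sum of all source products is $s$.

Let $\nu=|V|=O(n^2)$. Let $\Sigma$ consist of the symbols *off* and *free*, the ports, and unused symbols that fill it up to the next power of two. Put $G=2\nu|\Sigma|^2$ and $g=G^{12}$. Note that $G\ge\max\{8,n\}$.

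The polytope $P$ has a variable $\zeta\in[0,1]$ for every bit of Bob, and $z_1,z_2$ are defined by their binary expansions. For every port $p$ and index $i\in\{1,\dots,g\}$, it has variables $o_{p,i}\in[0,1]$ and $u_{p,i,p'}\in[0,1]$, with $p'$ opposite to $p$. The following affine functions, for all indices $i,i'$, are called *tests*:

$$\begin{array}{lll}\text{(a)}&o_{p,i}-\sum_{p'}u_{p,i,p'}&\text{for every port }p,\\ \text{(b)}&u_{p,i,p'}-u_{p',i',p}&\text{for }p\text{ left and }p'\text{ opposite},\\ \text{(c)}&o_{p,i}-o_{p',i'}&\text{for }p\text{ left and }p'\text{ right in the same switch},\\ \text{(d)}&o_{p,i}-\alpha\zeta_p&\text{for every source }p\text{ and }\alpha\in\{0,1\}.\end{array}$$

For every test $\tau$ there is a variable $v_\tau\in[0,1]$ with $v_\tau\ge\tau$ and $v_\tau\ge-\tau$. This completes $P$. Its encoding length is $n^{O(1)}$.

A *row* is a triple $(w,a,X)$ with $X\in\{1,\dots,g\}^V$. It selects the tests that use index $X_p$ at each port $p$ and, in case (d), $\alpha=\alpha_p$. The number $\Phi$ of selected tests satisfies $\nu\le\Phi=O(n^3)$. Put

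$$L_{w,a,X}=2^n\sum_{\tau\text{ selected}}v_\tau.$$

▶ **Lemma 10.** *On $P$ we have $L_{w,a,X}\ge|s|$.*

**Proof.** Consider the weighted sum of the variables $o_{p,X_p}$. It is a combination of the selected tests (a) and (b). It also equals $s$ plus a combination of the selected tests (c) and (d). In both cases the coefficients have absolute value at most $2^{n-1}$. ◀

Thus $c=(L_{w,a,X}-1)/4$ satisfies (1) with $r=1/2$, the integer combination $z_2-wz_1$, and the constant $a-1$.

A *column* is a pair $(z,Y)$ with a table $Y\in\Sigma^{V\times\{1,\dots,g\}}$. It defines a point of $P$ as follows:

- the variables $\zeta$ are the bits of $z$;
- $o_{p,i}=1$ if $Y_{p,i}$ is *free* or a port opposite to $p$, and $o_{p,i}=0$ otherwise;
- $u_{p,i,p'}=[Y_{p,i}=p']$ and $v_\tau=|\tau|\in\{0,1\}$.

Let $S$ be the matrix of the values $L_{w,a,X}-\rho$ at these points. Then $0\le S\le2^n\Phi$. For fixed $(w,a,z)$, an entry depends only on the word $Y_X=(Y_{p,X_p})_{p\in V}$, and it is a sum of functions of at most two letters.

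### 4.3 A Signed Measure

A *cylinder* $C$ is the set of words in $\Sigma^V$ with prescribed letters at some ports. We write $|C|$ for the number of these ports.

▶ **Lemma 11.** *For every $(w,a,z)$ there is a signed measure $\mathsf m$ on $\Sigma^V$ of total mass 1 with the following properties.*

1. *On its support, the selected tests (b), (c), and (d) vanish, and test (a) of port $p$ indicates the letter "free" at $p$.*
2. *If $|C|\le2n$, then $|\mathsf m(C)|\le1$. If, in addition, $C$ does not prescribe the letter "free", then $\mathsf m(C)\ge0$.*
3. *If $|C|\le2n$ and $C$ prescribes the letter "free", then $\mathsf m(C)=2^{1-n}s\,\sigma_C$ as a function of $(w,a,z)$, with $\|\sigma_C\|\le2^{|C|}$.*

**Proof.** Given a set $T$ of switches, call a port *active* if it belongs to a switch in $T$ or is a source with product 1. A *state* is a pair $(T,\mathcal M)$, where $\mathcal M$ is a matching of active ports to opposite active ports. The word of a state has the letter *off* at inactive ports, the partner at matched ports, and *free* at the other ports. Our measure is supported on these words, which gives the first property.

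Define fractional carries $\gamma_j=\sum_{i<j}2^{i-j}(b_i^+-b_i^-)$ for $0\le j<n$, and put $\gamma_n=0$. We pretend that $h+\gamma_j$ switches of pool $j$ lie in $T$. The numbers of active left and right ports on level $j$ are then

$$K'_j=2h+\gamma_j+b_j^+,\qquad K_j=2h+2\gamma_{j+1}+b_j^-.$$

We have $K_j=K'_j$ for $j<n-1$, and $K_{n-1}-K'_{n-1}=-2^{1-n}s$. Moreover,

$$\|\gamma_j\|\le n,\qquad\|K_j-2h\|\le3n,\qquad\|K_j-K_j'\|\le2n.$$

Write $(\xi)_t=\xi(\xi-1)\cdots(\xi-t+1)$. Consider a state $(T_1,\mathcal M_1)$ with $t_j$ switches in pool $j$ and $m_j$ edges on level $j$. We give the event $\{T\supseteq T_1,\ \mathcal M\supseteq\mathcal M_1\}$ the mass

$$\prod_j\frac{(h+\gamma_j)_{t_j}}{(2h)_{t_j}}\prod_j\frac1{(K_j)_{m_j}}$$

if $|\mathcal M_1|\le h/2$, and mass zero otherwise. By Möbius inversion on the poset of states, this defines a unique signed measure $\mathsf m$. Its total mass is 1.

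Refine this event by two more conditions. First, $T$ avoids a set $T_0$ that is disjoint from $T_1$ and has $t'_j$ switches in pool $j$. Second, the ports of a set $U$ are unmatched, where these ports are free in the state $(T_1,\mathcal M_1)$. Assume that $|T_0|+|T_1|+|U|$ and $|\mathcal M_1|+|U|$ are at most $h/2$.

We claim that the refined event has mass zero if $U$ contains a left port. If $U$ consists of $f_j$ right ports on each level $j$, we claim that its mass is

$$\prod_j\frac{(h+\gamma_j)_{t_j}(h-\gamma_j)_{t'_j}}{(2h)_{t_j+t'_j}}\ \prod_j\frac{(K_j-K'_j)_{f_j}}{(K_j)_{m_j+f_j}}.\tag{6}$$

For $U=\emptyset$, this follows by induction on $|T_0|$ from the identity

$$1-\frac{h+\gamma_j-t_j}{2h-t_j-t_j'}=\frac{h-\gamma_j-t'_j}{2h-t_j-t_j'}.$$

Next, require one more switch to lie in $T$, and sum the first product in (6) over all $2h$ switches of pool $j$. The result is that product times $t_j+(h+\gamma_j-t_j)=h+\gamma_j$. Consequently, requiring one more port to be active and summing over one side of level $j$ multiplies the first product by $K'_j$ or $K_j$, respectively. Each port that is already known to be active contributes 1 to this factor.

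We now use induction on $|U|$, adding right ports first. The mass of the event that one more port $p$ is unmatched is the old mass minus the masses of its possible matching edges. If $p$ is a right port on level $j$, this multiplies (6) by

$$1-\frac{K'_j-m_j}{K_j-m_j-f_j}=\frac{K_j-K'_j-f_j}{K_j-m_j-f_j},$$

as required. If $p$ is the first left port, the factor is $1-(K_j-m_j-f_j)/(K_j-m_j-f_j)=0$. For further left ports, all terms are zero. This proves the claim.

Now let $|C|\le2n$. Either the letters of $C$ are inconsistent for all inputs, or they describe a refined event together with conditions on the sources that they mention. In the latter case $|T_0|+|T_1|\le4n$ and $|\mathcal M_1|+|U|\le2n$, so the claim applies. The conditions on the sources multiply the mass by factors $\alpha_p\zeta_p$, of norm at most 1, and by at most $|C|$ factors $1-\alpha_p\zeta_p$, of norm at most 2. These factors take the values 0 and 1.

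The factors $(h\pm\gamma_j-t)/(2h-t')$ in (6) are positive and have norm at most 1. The factors $1/(K_j-t)$ are positive, and the geometric series shows that their norm is at most $1/(2h-t-3n)\le1/h$. The factors $K_j-K'_j-t$ have norm at most $4n\le h$. This gives the second property.

If $U\ne\emptyset$, the mass is either zero or contains the factor $K_{n-1}-K'_{n-1}=-2^{1-n}s$. Removing this factor gives the third property. ◀

### 4.4 Lifting

Identify $\Sigma$ with a Boolean cube. The *degree* $|\chi|$ of a character $\chi$ of $\Sigma^V$ is the number of ports on which it depends. There are at most $(\nu|\Sigma|)^t\le(G/2)^t$ characters of degree $t$, and the same bound holds for cylinders with $|C|=t$. Inner products, and expectations over $X$ and $Y$, refer to uniform distributions.

The next lemma adapts the approximation of rectangles in [13]. We need its explicit bound on the coefficients.

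▶ **Lemma 12.** *For every $A\subseteq\{1,\dots,g\}^V$ there are functions $c_C(Y)\in[0,2G^{-2|C|}]$, indexed by the cylinders with $|C|\le2n$, with the following property. If $\psi:\Sigma^V\to\mathbb R$ has degree at most $2n$ and $|\langle\psi,1_C\rangle|\le1$ for all these cylinders, then*

$$\mathbb E_Y\Big|\mathbb E_X\big[1_A(X)\psi(Y_X)\big]-\sum_Cc_C(Y)\langle\psi,1_C\rangle\Big|\le3G^{-n}.$$

**Proof.** The hypothesis gives $|\hat\psi(\chi)|\le|\Sigma|^{|\chi|}$, and hence $|\psi|\le G^{2n}$.

*Partition.* We remove pieces from $A$ as long as the remainder $A'$ has density greater than $G^{-3n}$. Choose an inclusionwise maximal $J\subseteq V$ such that some value $X_J=\xi$ has probability at least $G^{-9|J|}$ in $A'$. The next piece is $\{X\in A':X_J=\xi\}$.

By maximality, each value of $X_I$ with $I\cap J=\emptyset$ has probability at most $G^{-9|I|}$ in the piece. The density of $A'$ is at most $G^{9|J|}g^{-|J|}=G^{-3|J|}$. Thus $|J|<n$, and all pieces with $|J|=u$ together have density at most $G^{-3u}$. The final remainder contributes an error of at most $G^{2n}G^{-3n}=G^{-n}$.

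*Good tables.* Fix a piece. For a character $\chi$ of degree $t\ge1$ on $V\setminus J$, let $b_\chi(Y)$ be the average of $\chi(Y_X)$ over the piece. This is a multilinear polynomial of degree $t$ in independent uniform signs, and its squared 2-norm is at most $G^{-9t}$.

Bonami's inequality [18, Theorem 9.21] bounds the $p$-norm of such a polynomial by $(p-1)^{t/2}$ times its 2-norm, for $p\ge2$. With $p=8n\le G^2$, Markov's inequality gives

$$\Pr\big[|b_\chi|>G^{-3t}\big]\le G^{-4nt}.$$

Call $Y$ *good* for the piece if $|b_\chi|\le G^{-3|\chi|}$ for all these $\chi$. By a union bound, $Y$ fails to be good with probability at most $G^{-3n}$. We discard each piece for the tables that are not good for it, at a total error of at most $G^{-n}$.

*Expansion.* Let $Y$ be good, and let $C_0$ be the cylinder that prescribes the letters $Y_{p,\xi_p}$ for $p\in J$. By Fourier expansion, the average of $\psi(Y_X)$ over the piece is

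$$|\Sigma|^{|J|}\Big\langle\psi,\ 1_{C_0}\Big(1+\sum_{\chi}b_\chi\chi\Big)\Big\rangle.$$

The characters of degree greater than $n$ contribute at most $|\Sigma|^{2n}\sum_{t>n}(\nu|\Sigma|^2G^{-3})^t\le G^{-n}$ in absolute value, and we drop them. The remaining bracket equals

$$\Big(1-\sum_\chi|b_\chi|\Big)+\sum_\chi|b_\chi|\big(1+\operatorname{sign}(b_\chi)\chi\big).$$

This is a nonnegative combination of cylinders. A cylinder that prescribes $t\ge1$ letters has coefficient at most $2|\Sigma|^tG^{-3t}\le G^{-2t}$, and the constant is at most 1.

Finally, sum over the pieces, weighted by their densities. A cylinder $C$ receives a coefficient $c_C(Y)$ of at most

$$\sum_uG^{-3u}|\Sigma|^uG^{-2(|C|-u)}\le2G^{-2|C|}.$$

These coefficients do not depend on $\psi$. ◀

**Proof of Theorem 8.** Let $\psi_{w,a,z}$ be the density of $\mathsf m$ with respect to the uniform distribution, truncated to degree $2n$. It integrates functions of degree at most $2n$ exactly as $\mathsf m$ does. For a matrix $T$ with the rows and columns of $S$, put

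$$W(T)=\mathbb E_\mu\,\mathbb E_{X,Y}\big[\psi_{w,a,z}(Y_X)\;T\big((w,a,X),(z,Y)\big)\big].$$

Let $C_p$ be the cylinder that prescribes *free* at $p$. Lemmas 11 and 9 give

$$W(S)=2^n\sum_{p\in V}\mathbb E_\mu\big[2^{1-n}s\,\sigma_{C_p}\big]-\rho\le4\nu\delta-\rho.\tag{7}$$

Next consider the indicator of a rectangle $A\times B$. For each $(w,a)$, apply Lemma 12 to the corresponding section of $A$. Up to an error of $3G^{-n}$, we obtain

$$W(1_{A\times B})\approx\sum_C\mathbb E_Y\,\mathbb E_\mu\big[c_C(w,a,Y)\,1_B(z,Y)\,\mathsf m(C)\big].$$

Cylinders without the letter *free* contribute nonnegative terms. For the other cylinders, fix $Y$. The function $c_C1_B\sigma_C$ of $(w,a,z)$ has norm at most $2G^{-2|C|}2^{|C|}$, so Lemma 9 applies. Since $G^{-n}\le\delta2^{-n}$,

$$W(1_{A\times B})\ge-3G^{-n}-2^{2-n}\delta\sum_{t\ge0}G^{-t}\ge-11\,\delta\,2^{-n}.\tag{8}$$

We finish with the hyperplane separation argument, see [20]. Each term in a nonnegative factorization of $S$ has entries at most $2^n\Phi$. It is therefore $2^n\Phi$ times a convex combination of indicators of rectangles. By (7) and (8),

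$$4\nu\delta-\rho\ge-11\,\Phi\,\delta\operatorname{rk}_+S.$$

With Lemma 2, every polyhedron $R$ that contains the points of all columns and satisfies all inequalities $L\ge\rho$ has

$$\operatorname{xc}(R)\ge\frac{\rho}{11\Phi\delta}-2=\Omega\Big(\frac{\rho\sqrt Q}{\log^3Q}\Big)-2.\tag{9}$$

It remains to choose the counts. Let $b=\lfloor\log N\rfloor$, and take the largest $Q$ with $\log N_0\le b\lfloor k/2\rfloor$. Then $\log Q=\Theta(k\log N)$. Split the bits of $z_1$, and likewise those of $z_2$, into $\lfloor k/2\rfloor$ groups of at most $b$ consecutive bits. The binary value of each group is a count, and any remaining count is zero.

The points of all columns have integer counts, and $z_2-wz_1$ is an integer combination of the counts. Hence the first assertion follows from Lemma 10, and the second from (9). ◀

Half-integral vertices, which suffice in Corollary 6, do not help for unbounded polyhedra with three integer variables.

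▶ **Corollary 13.** *There are rational polyhedra of arbitrarily large encoding length $\ell$, with three integer variables and a single vertex that is half-integral, whose mixed integer hulls have extension complexity $2^{\ell^{\Omega(1)}}$.*

**Proof.** Take $k=2$, so that the counts are $z_1$ and $z_2$, and treat them as coordinates. Let $f$ have $z_2=1/2$ and all other coordinates zero. The translated cone

$$\{(f+z_0(x-f),\,z_0):x\in P,\ z_0\ge0\}$$

is obtained by homogenizing the description of $P$. Its only vertex is $(f,0)$. By Lemma 10, it satisfies

$$L_{w,a,X}\ge|2z_2-1-2wz_1-(2a-2)z_0|.$$

So $L_{w,a,X}\ge1$ holds whenever $z_0,z_1,z_2$ are integers. The points of all columns appear at $z_0=1$, and the bound (9) applies. ◀

## 5 Consequences for Line Planning

For any one count of (SLP) and fixed $D$, Theorem 3 implies all $D$-balanced MIR inequalities of the whole LP relaxation with an overhead that is polylogarithmic in the number of lines. For several counts, we show that enumerating joint configurations is close to the best possible in the worst case.

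▶ **Corollary 14.** *Let $k$ and $N$ be as in Theorem 8. There is an instance of (SLP) with $\mathcal F=\{1\}$ and $(kN)^{O(1)}$ lines and edges, with $k$ distinguished edges that each carry at most $N$ lines, such that the following holds. If a polyhedron contains all feasible line plans and satisfies all half-integral MIR inequalities of the LP relaxation in the counts of these edges, then its extension complexity is at least $N^{c_0k}-2$.*

**Proof.** Start with the inequalities of $P$ in its $[0,1]$-variables. For a bit of value $2^j$ within its group, add $2^j$ copies, each forced to equal the bit by two inequalities. Add one more variable that is forced to be 1. For each count $q_i$, add the redundant inequality that this variable and the copies of its group sum to at least 1. Its left-hand side has at most $N$ terms and equals $q_i+1$.

All constraints now have the form $\sum_{i\in I}\xi_i-\sum_{i\in I'}\xi_i\ge b$, with $b\in\mathbb Z$ and $\xi\in[0,1]$. For each variable $\xi_i$, create two lines $l_i,\bar l_i$ and an edge of demand 1 that is used by exactly these two. For each constraint with $b+|I'|>0$, create an edge with demand $b+|I'|$, used by the lines $l_i$ for $i\in I$ and $\bar l_i$ for $i\in I'$. The edges of the $k$ redundant inequalities are the distinguished ones.

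Make all these edges pairwise disjoint. Turn each line into a path by joining its consecutive edges with new paths of length two. The edges of each new path get demand 1 and one extra line that consists of just this path.

The function $\Delta=\sum_i(x_{l_i,1}+x_{\bar l_i,1}-1)$ is nonnegative on the LP relaxation, and the face $\Delta=0$ projects into $P$. On this face, the counts of the distinguished edges are $q_i+1$. If $c$ satisfies (1) on the face, then $c+M\Delta$ satisfies (1) on the whole relaxation for large $M$, as one checks at the vertices. Hence each inequality $L\ge1$ lifts to a half-integral MIR inequality in these counts.

Each column of $S$ is a 0/1 point and gives a feasible line plan with $\Delta=0$. Thus $S/4$, with $\rho=1$, is a submatrix of the slack matrix, and the bound (9) applies. ◀

These results concern the size of linear formulations. We have not optimized the exponents, and we make no claim about computational performance. Theorem 3 is not polynomial for fractional parts that approach 0 or 1 quickly as $N$ grows.

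Theorem 8 uses many directions $\pi$, and this is unavoidable: for fixed $D$, applying Theorem 3 to each function $\pi q$ gives a compact formulation for any polynomially long list of directions of polynomial encoding length. We leave open whether Corollary 13 holds with two integer variables.
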